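\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\X}{\mathcal{X}}

\title{Sharp Guarantees on the Robustness of\\ Balanced Minimum Evolution Tree Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local search under the balanced minimum evolution criterion is a standard way to infer a phylogeny from distances. It has been conjectured that, on a tree metric, the search ends at the correct tree wherever it starts. For subtree prune and regraft moves (BSPR) this is known, with safety radius at least $1/3$. For nearest neighbor interchanges (BNNI) it has remained open. We view tree search as a multi-class classifier and analyze it with the instance-specific bounds used to certify classifiers against adversarial manipulation. We prove that the safety radius of BSPR is exactly $1/2$, the largest value possible for any method, and we give the sharp constant in every $p$-norm. We also disprove the conjecture for BNNI. For every $r$ there is a tree metric on which a tree without a single correct interior edge is strictly better than all trees within $r$ interchanges.
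\end{abstract}

\section{Introduction}
Distance methods reconstruct an evolutionary tree from estimated distances between its leaves. The balanced minimum evolution (BME) principle selects the tree which minimizes a length formula of Pauplin \cite{Pau2000}. Desper and Gascuel \cite{DesGas2002} turned it into a fast local search, now widely used through the program FastME \cite{LefEtAl2015}. The search applies moves which shorten the current tree until no such move is left. It is called BNNI if the moves are nearest neighbor interchanges, and BSPR if they prune and regraft subtrees.

A method is \emph{consistent} if it returns the correct tree on every tree metric. Following Atteson \cite{Att1999}, its \emph{safety radius} is the largest $\rho$ such that it still does so whenever all errors in the distances are below $\rho$ times the shortest interior edge. No method has a radius above $1/2$, and neighbor joining attains this value \cite{Att1999}. The global minimizer of the BME length is consistent \cite{DesGas2004} and has radius $1/2$ \cite{ParEtAl2010}. There are also guarantees for the greedy construction of a starting tree, and for the search which follows it \cite{Shi2006,BorMih2013}. Whether the search has wrong local optima is a separate question. Simulations led to the conjecture that BSPR and BNNI are both consistent from \emph{every} starting tree. Bordewich, Gascuel, Huber and Moulton \cite{BorEtAl2009} proved this for BSPR, with radius at least $1/3$, and left the consistency of BNNI open. To our knowledge this question, and the gap between $1/3$ and $1/2$, have not been resolved since.

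In this paper we resolve both. The approach comes from the work of Hein and Andriushchenko \cite{HeiAnd2017} on adversarial robustness. They certify a decision by dividing the margin between two classes by the Lipschitz constant of the \emph{difference} of the two scores, and they evaluate both quantities at the given instance. In our setting the classes are trees. Bounding the margin and this cross-Lipschitz constant by their separate worst cases gives $1/3$. We show that at every wrong tree some move, or the mean of two moves, avoids having both worst cases at once. This yields the radius $1/2$ for BSPR (Theorem \ref{th:spr}). We then construct tree metrics on which the same kind of bound certifies a \emph{wrong} tree as a local optimum (Theorem \ref{th:nni}). So BNNI is not consistent, and neither is any descent whose moves have bounded range.

\section{Formal Robustness Guarantees for Tree Search}
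A \emph{tree} is an unrooted tree with leaf set $\X$, $|\X|=n\geq 4$, whose interior vertices have degree three. Distances are vectors indexed by unordered pairs of leaves. Put $\pi^T_{xy}=2^{-k}$, where $k$ is the number of interior vertices on the path from $x$ to $y$ in $T$. The BME length of $T$ on the input $\delta$ is
\[ \ell_T(\delta)=\inner{\pi^T,\delta}=\sum_{\{x,y\}}\pi^T_{xy}\,\delta_{xy}. \]
A \emph{tree metric} of $T^*$ is the path metric for some positive edge lengths on $T^*$.

Deleting an edge of $T$ leaves two rooted subtrees, whose leaf sets we call \emph{clades}. A clade with two leaves is a \emph{cherry}. A tree is determined by its clades. Each clade $A$ carries the probability measure $\mu_A(x)=2^{-\mathrm{depth}(x)}$, where the depth is counted in edges from its root. If $k$ vertices lie strictly between the roots of disjoint clades $A$ and $B$, then
\begin{equation}\label{eq:product}
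\pi^T_{xy}=2^{-k}\mu_A(x)\mu_B(y)\qquad\text{for } x\in A,\ y\in B.
\end{equation}
Taking $A=\{x\}$ and its complement gives $\sum_{y\neq x}\pi^T_{xy}=1$. Hence adding $\phi(x)+\phi(y)$ to every $\delta_{xy}$ adds the same number to the length of every tree. We call such a change a \emph{pendant term}.

Let $X,Y$ be disjoint clades, and let $v_1,\ldots,v_t$, $t\geq2$, be the vertices strictly between their roots, starting at $X$. Let $A_j$ be the clade hanging off this path at $v_j$. The \emph{SPR move} $X\to Y$ detaches $X$, suppresses $v_1$, and attaches $X$ to a new vertex on the edge above $Y$. The \emph{NNI moves} are those with $t=2$. The move $X\to Y$ is a sequence of $t-1$ NNI moves.

\subsection{A Guarantee in Terms of Margins and Cross Terms}
The first part of the following statement is the linear case of \cite[Theorem 2.1]{HeiAnd2017}. The second part uses the same estimate to show that a tree is \emph{not} locally optimal. There one may average over competitors, which can cancel part of the cross term.

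\begin{theorem}\label{th:cert}
Let $T$ be a tree, $\mathcal N$ a nonempty set of other trees, $\frac1p+\frac1q=1$, and $\delta=d+e$.
\begin{enumerate}
\item[(i)] We have $\ell_T(\delta)<\ell_{T'}(\delta)$ for all $T'\in\mathcal N$, provided that
\[ \norm{e}_p<\min_{T'\in\mathcal N}\frac{\ell_{T'}(d)-\ell_T(d)}{\norm{\pi^{T'}-\pi^T}_q}. \]
\item[(ii)] If $g$ is a convex combination of the vectors $\pi^T-\pi^{T'}$, $T'\in\mathcal N$, then some $T'\in\mathcal N$ satisfies
\[ \ell_T(\delta)-\ell_{T'}(\delta)\geq\inner{g,d}-\norm{g}_q\norm{e}_p. \]
\end{enumerate}
\end{theorem}
\begin{proof}
H\"older's inequality gives $\inner{g,\delta}\geq\inner{g,d}-\norm{g}_q\norm{e}_p$ for every $g$. For (i) take $g=\pi^{T'}-\pi^T$. For (ii) note that $\inner{g,\delta}$ is an average of the numbers $\ell_T(\delta)-\ell_{T'}(\delta)$.
\end{proof}

It matters that only differences occur. A single score has $\norm{\pi^T}_1=n/2$, whereas the cross term of a move is bounded independently of $n$, as we see next.

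\subsection{Evaluation of the Bound for a Single Move}
For measures $\mu,\nu$ on $\X$ with disjoint supports, let $[\mu,\nu]$ be the vector with $\inner{[\mu,\nu],\delta}=\sum_{x,y}\mu(x)\nu(y)\delta_{xy}$. Inside brackets a clade $A$ stands for $\mu_A$, and a leaf for its point mass. For the move $X\to Y$ put $M=2^{t-1}-1$ and define the probability measures
\[ P=\frac1M\sum_{j=2}^t2^{t-j}\mu_{A_j},\qquad R=\frac1M\sum_{j=2}^t2^{j-2}\mu_{A_j}. \]
Their distance depends only on $t$:
\begin{equation}\label{eq:theta}
\theta_t:=\frac14\norm{P-R}_1=\frac12\Big(1-\frac{\sigma_t}{M}\Big),\qquad \sigma_t=\sum_{j=2}^t\min\{2^{t-j},2^{j-2}\}.
\end{equation}
The sequence $\sigma_2,\sigma_3,\ldots$ is increasing and starts with $1,2,4,6$. Thus $\theta_2=0$, $\theta_3=\frac16$, $\theta_4=\frac3{14}$, and always $\theta_t<\frac12$. The change of length under an SPR move was computed in \cite{BorEtAl2009}. We derive it in the form needed here.

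\begin{lemma}\label{le:move}
If $T'$ results from the move $X\to Y$, then $\pi^T-\pi^{T'}=2^{-t}M\,G$, where
\begin{equation}\label{eq:G}
G=[X,A_1]+[X,P]-[A_1,P]-[X,Y]-[X,R]+[Y,R].
\end{equation}
Moreover $\norm{G}_\infty\leq1$ and $\norm{G}_1=4(1+\theta_t)$. In particular, $\norm{\pi^T-\pi^{T'}}_1=1$ for an NNI move.
\end{lemma}
\begin{proof}
The rooted subtrees on $X,Y,A_1,\ldots,A_t$ do not change, nor do the paths between $A_i$ and $A_j$ for $i,j\geq2$. For the other pairs of clades, with $j\geq2$, the number $k$ in \eqref{eq:product} is as follows.
\[
\begin{array}{c|cccccc}
 & X,A_1 & X,Y & Y,A_1 & X,A_j & Y,A_j & A_1,A_j\\ \hline
T  & 1 & t & t & j & t-j+1 & j\\
T' & t & 1 & t & t-j+2 & t-j+2 & j-1
\end{array}
\]
Subtracting the weights, and using $2^{-t}M=\frac12-2^{-t}$, gives \eqref{eq:G}. The vectors $[X,A_1]$, $[A_1,P]$, $[X,Y]$, $[Y,R]$ and $[X,P]-[X,R]$ have disjoint supports and entries in $[-1,1]$. Their $1$-norms are $1,1,1,1$ and $4\theta_t$.
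\end{proof}

As in \cite{BorEtAl2009}, we use moves which restore a cherry of the true tree. Let $d$ be a tree metric of $T^*$ whose interior edges have length at least $w$. Let $\{x,y\}$ be a cherry of $T^*$ but not of $T$. In $T^*$, let $c$ be the common neighbor of $x$ and $y$, let $v$ be the third neighbor of $c$, and let $U,V$ be the other two clades at $v$. We write $G_{xy}$ for the vector \eqref{eq:G} of the move $x\to y$ in $T$.

\begin{lemma}\label{le:margin}
Draw $a\sim\mu_{A_1}$ and $b\sim P$ independently, and let $\eta$ be the probability that they lie both in $U$ or both in $V$. Then $\inner{G_{xy},d}\geq2w(1+\eta)$.
\end{lemma}
\begin{proof}
For every leaf $z\neq x,y$, the number $d_{xy}+d_{xz}-d_{yz}$ is twice the distance from $x$ to $c$. The number $d_{xa}+d_{xb}-d_{ab}$ is twice the distance from $x$ to the path between $a$ and $b$ in $T^*$. So $\inner{G_{xy},d}$ is twice the expected distance from $c$ to this path. The interior edge $cv$ always contributes to that distance. If the distinct leaves $a,b$ both lie in $U$, then the edge above $U$ is interior and contributes as well. The same holds for $V$.
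\end{proof}

The ratio of margin to cross term is therefore at least
\begin{equation}\label{eq:ratio}
\frac{\inner{G_{xy},d}}{\norm{G_{xy}}_1}\geq\frac w2\cdot\frac{1+\eta}{1+\theta_t}.
\end{equation}
The uniform estimates $\eta\geq0$ and $\theta_t<\frac12$ give the known value $w/3$. To do better we compare $\eta$ with $\theta_t$ in the tree at hand.

\section{The Safety Radius of BSPR}
\begin{proposition}\label{pro:cert}
Let $d$ and $w$ be as above, and suppose that $T$ and $T^*$ have no common cherry. Then there is a vector $G$ with
\[ \norm{G}_\infty\leq1,\qquad\norm{G}_1\geq4,\qquad\inner{G,d}\geq\frac w2\norm{G}_1, \]
which is either the vector \eqref{eq:G} of one move in $T$, or the mean of two such vectors with the same $t$.
\end{proposition}
\begin{proof}
Take the cherry $\{x,y\}$ at one end of a longest path in $T^*$. One of the other two clades at $v$, say $U$, is then a single leaf or a cherry. Call the move $x\to y$ \emph{good} if $\eta\geq\theta_t$. By \eqref{eq:ratio} a good move proves the claim. Every move with $t=2$ is good. If $A_1\cap U=\emptyset$, then $\eta=1-P(U)$. In particular,
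\begin{equation}\label{eq:easy}
\text{the move is good if $A_1$ and $A_2$ are both disjoint from $U$,}
\end{equation}
since then $\eta\geq P(A_2)>\frac12$.

\emph{Case 1: $U$ is contained in one clade $A_j$.} We may assume $t\geq3$ and, after exchanging $x$ and $y$ if necessary, $j\geq(t+1)/2$. If $j\geq3$, we use \eqref{eq:easy}. Otherwise $j=2$ and $t=3$, and $\eta\geq P(A_3)=\frac13>\theta_3$.

\emph{Case 2: $U=\{u,u'\}$ with $u\in A_i$, $u'\in A_j$ and $i<j$.} The subtree of $T$ spanned by $x,y,u,u'$ branches at $v_i$ and $v_j$. For each of the four leaves $z$, let $h_z$ be the number of vertices strictly between $z$ and the nearer branch vertex. Thus $h_x=i-1$, $h_y=t-j$, $\mu_{A_i}(u)=2^{-h_u}$ and $\mu_{A_j}(u')=2^{-h_{u'}}$. Both $\{x,y\}$ and $\{u,u'\}$ are cherries at $v$ in $T^*$. So the situation is preserved by the renamings $(x\leftrightarrow y,\,u\leftrightarrow u')$ and $(x\leftrightarrow u,\,y\leftrightarrow u')$, and we may assume that $h_x$ is the largest of the four numbers.

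\begin{enumerate}
\item[(a)] Let $h_x\geq2$. Then \eqref{eq:easy} applies.

\item[(b)] Let $h_x=1$ and $j\geq4$. Then $i=2$ and $h_y\in\{0,1\}$. As $2^{t-2}=(M+1)/2$,
\[ \eta\geq1-\frac{2^{t-2}+2^{h_y}}{M}=\frac12\Big(1-\frac{1+2^{h_y+1}}{M}\Big). \]
If $h_y=0$, then $t\geq4$ and $\sigma_t\geq4>3$. If $h_y=1$, then $t\geq5$ and $\sigma_t\geq6>5$. By \eqref{eq:theta} the move is good.

\item[(c)] Let $h_x=1$ and $j=3$, so that $t\in\{3,4\}$. If $h_u=h_{u'}=0$, then only two vertices lie between $u$ and $u'$, and the move $u\to u'$ is good. Otherwise $U$ has measure at most $\frac12$ in one of $A_2,A_3$. For $t=3$ this gives $\eta\geq\frac12P(A_3)=\frac16=\theta_3$. For $t=4$ it gives $\eta\geq\frac12P(A_3)+P(A_4)=\frac27>\theta_4$.

\item[(d)] Let $h_x=0$. Then all four numbers vanish, so $\{x,u\}$ and $\{y,u'\}$ are cherries of $T$. The moves $x\to y$ and $u\to u'$ share $t$ and the clades $A_2,\ldots,A_{t-1}$. Put $\rho=2^{t-2}/M\leq1$, so that $1/M=2\rho-1$. Let $R^\circ$ be the restriction of $R$ to the shared clades, which has mass $1-\rho$. When we add the two vectors \eqref{eq:G}, the contributions of $P$ on the shared clades cancel, and
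\begin{align*}
G_{xy}+G_{uu'}={}&2[x,u]+2\rho\big([y,u']-[x,y]-[u,u']\big)-(1-\rho)\big([x,u']+[u,y]\big)\\
&+[y,R^\circ]+[u',R^\circ]-[x,R^\circ]-[u,R^\circ].
\end{align*}
This vector has $1$-norm $2+6\rho+6(1-\rho)=8$. Hence $G=\frac12(G_{xy}+G_{uu'})$ has $\norm{G}_1=4$ and $\norm{G}_\infty\leq1$, and $\inner{G,d}\geq2w$ by Lemma \ref{le:margin}.\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}\label{th:spr}
Let $d$ be a tree metric of $T^*$ whose interior edges have length at least $w$, let $1\leq p\leq\infty$, and suppose that
\[ \norm{\delta-d}_p<4^{1/p}\,\frac w2. \]
Then every tree $T\neq T^*$ has an SPR move which decreases its length on $\delta$ by at least $\gamma=\frac w2-4^{-1/p}\norm{\delta-d}_p>0$. Hence BSPR returns $T^*$ from every starting tree, whichever improving moves it chooses.
\end{theorem}
\begin{proof}
We use induction on $n$. Suppose first that $T$ and $T^*$ have no common cherry, as is always the case for $n=4$. Take $G$ from Proposition \ref{pro:cert} and put $\nu=\norm{G}_1\geq4$. Since $\norm{G}_\infty\leq1$, we have $\norm{G}_q\leq\nu^{1/q}$. Thus
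\[ \inner{G,d}-\norm{G}_q\norm{\delta-d}_p\geq\nu\Big(\frac w2-\nu^{-1/p}\norm{\delta-d}_p\Big)\geq4\gamma. \]
As $2^{-t}M\geq\frac14$, Theorem \ref{th:cert}(ii) with $g=2^{-t}M\,G$ gives the move.

Now let $\{x,y\}$ be a common cherry. Replace it by one leaf $z$ in both trees, which gives $\bar T\neq\bar T^*$. Put $\bar\delta_{za}=\frac12(\delta_{xa}+\delta_{ya})$, keep the other entries, and define $\bar d$ in the same way. Then $\bar d$ is a tree metric of $\bar T^*$ with interior edges of length at least $w$. By convexity $\norm{\bar\delta-\bar d}_p\leq\norm{\delta-d}_p$. Every tree $T'$ with the cherry $\{x,y\}$ satisfies $\ell_{T'}(\delta)=\ell_{\bar T'}(\bar\delta)+\frac12\delta_{xy}$. So the move in $\bar T$ given by induction lifts to a move in $T$ with the same decrease.

It follows that $T^*$ is the unique global minimizer and the only tree at which the search can stop.
\end{proof}

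The constant is sharp for every $p$, and for every reconstruction method. Take the two trees on four leaves with cherries $\{1,2\},\{3,4\}$ and $\{1,3\},\{2,4\}$, with equal pendant edges and an interior edge of length $w$. Their metrics differ by $\pm w$ in exactly four entries, so the midpoint has distance $4^{1/p}w/2$ from both. In particular, \emph{the safety radius of BSPR is exactly $1/2$}.

The case $p=\infty$ contains the radius of the global minimizer from \cite{ParEtAl2010}. The theorem also bounds the running time. The entries of $\pi^T$ sum to $n/2$, so a search which always takes the best move needs at most $n(\max\delta-\min\delta)/(2\gamma)$ moves.

\section{Adversarial Instances for BNNI}
The moves used above may carry a subtree a long way. We now show that this cannot be avoided, even on exact data.

\begin{theorem}\label{th:nni}
For every integer $r\geq1$ there are trees $T,T^*$ on $n\leq3\cdot4^{r+9}r^4$ leaves and a tree metric $d^*$ of $T^*$ with the following properties.
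\begin{enumerate}
\item[(i)] No interior edge of $T$ splits the leaves in the same way as an edge of $T^*$.
\item[(ii)] If $\norm{\delta-d^*}_\infty\leq\frac1{64r}$, then $\ell_T(\delta)<\ell_{T'}(\delta)$ for every $T'\neq T$ within $r$ NNI moves of $T$.
\end{enumerate}
The metric $d^*$ can be chosen to be an ultrametric.
\end{theorem}

The case $r=1$ and $\delta=d^*$ disproves the consistency of BNNI. As (ii) holds on a ball, BNNI started at $T$ also stays there for all sufficiently accurate estimates of $d^*$.

\subsection{Construction of the Instance}
The tree $T$ is a path with many long arms. In the true metric the tip of each arm is very close to the farther end of the path. Each tip therefore slightly favors trees in which its route to that end is short. One tip is too weak to deform its own arm. However, the moves which would begin to repair an arm lengthen the route of half of all the tips, and together these block the repair.

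Fix $r$ and put
\[ N=2^{r+9}r^2,\quad\beta=2^{-r-4},\quad H=8N^2,\quad L=2^{3N}\beta,\quad m_j=2N+\min\{j,N+1-j\}. \]
The leaves are $a$, $b$ and the elements of the \emph{arms} $X_j=\{x_{j,0},\ldots,x_{j,m_j}\}$, $j=1,\ldots,N$. Thus $n\leq3N^2$. We call $s_j=x_{j,m_j}$ the \emph{tip} of $X_j$, and we call the sets $Y_{j,k}=\{x_{j,k},\ldots,x_{j,m_j}\}$, $0\leq k\leq m_j$, its \emph{tails}. The \emph{target} of $s_j$ is $o_j=b$ if $j\leq N/2$, and $o_j=a$ otherwise.

\paragraph{The wrong tree.} Take a path from $a$ to $b$ with $N$ interior vertices. At the $j$-th vertex attach the rooted tree on $X_j$ in which all tails are clades. This is $T$. Its interior edges cut off the tails with at least two leaves and the sets
\[ C_i=\{a\}\cup X_1\cup\dots\cup X_i \]
for $1\leq i<N$. We also use $C_0$ and $C_N$, which are clades of every tree. By the choice of $m_j$,
\begin{equation}\label{eq:tip}
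\pi^T_{s_jo_j}=2^{-3N-1}\qquad\text{for all } j.
\end{equation}

\paragraph{The metric.} We place the leaves on the real line in three steps.
\begin{enumerate}
\item Place the blocks $\{a\},X_1,\ldots,X_N,\{b\}$ from left to right, with gaps of length $H$ between consecutive blocks. Inside $X_j$ the leaves $x_{j,0},x_{j,1},\ldots$ proceed towards $o_j$. The first gap has length $4r+1$ and the others have length $1$.
\item Move every tip to the position of its target. Let $A$ be the set of leaves now at the position of $a$, and $B$ the set of those at the position of $b$.
\item Shift $A$ to the left by $L$, and $B$ to the right by $L$.
\end{enumerate}
Let $d^0$, $d^1$ and $d$ be the distances after the first, second and third step. In the first step the gaps inside the arms have total length $\sum_j(m_j+4r)\leq3N^2$, and so $\max d^0\leq9N^3$.

\subsection{Evaluation of the Margin}
For disjoint sets of leaves put $\pi^{T'}(S,S')=\sum_{x\in S,\,y\in S'}\pi^{T'}_{xy}$, and let $c_{T'}(S)=\pi^{T'}(S,\X\setminus S)$ be the \emph{cut} of $S$. For points on a line, the length of $T'$ is the sum over all gaps of the gap length times the cut at that gap. We use the identities
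\begin{equation}\label{eq:cut}
c_{T'}(S\cup S')=c_{T'}(S)+c_{T'}(S')-2\pi^{T'}(S,S'),\qquad c_{T'}(S)=|S|-2\sum_{\{x,y\}\subseteq S}\pi^{T'}_{xy}.
\end{equation}

\begin{lemma}\label{le:cut}
Let $\emptyset\neq S\subsetneq\X$. Then $c_{T'}(S)=1$ if $S$ is a clade of $T'$, and $c_{T'}(S)\geq\frac32$ otherwise.
\end{lemma}
\begin{proof}
The first claim is \eqref{eq:product} with $k=0$. Let $S$ not be a clade. Replacing a cherry which lies inside $S$, or outside $S$, by a single leaf changes neither the cut nor the fact that $S$ is not a clade. On three leaves every nonempty proper subset is a clade. So we arrive at a tree with at least four leaves in which $S$ separates every cherry. Let $\{x,y\}$ be one cherry. For every other leaf $z$, the pairs $\{x,z\}$ and $\{y,z\}$ have equal weight and exactly one of them is separated. Hence the pairs which meet $\{x,y\}$ contribute $\frac12+\frac12$ to the cut. A second cherry contributes another $\frac12$.
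\end{proof}

From now on $T'$ is a tree within $r$ NNI moves of $T$. One such move changes the split at a single edge, and changes the number of vertices on each path by at most one. Therefore
\begin{equation}\label{eq:near}
\pi^{T'}_{xy}\leq2^r\pi^T_{xy}\ \text{ for all } x,y,\qquad\text{and at most $r$ tails are not clades of } T'.
\end{equation}
Define
\[ \beta_j(T')=2L\,\pi^{T'}_{s_jo_j},\qquad\Phi(T')=\ell_{T'}(d^0)-\sum_{j=1}^N\beta_j(T'). \]
By \eqref{eq:tip} and \eqref{eq:near} we have $\beta_j(T)=\beta$ and $\beta_j(T')\leq\frac1{16}$.

\begin{lemma}\label{le:error}
There is a number $K$, independent of $T'$, such that $|\ell_{T'}(d)-\Phi(T')-K|\leq\frac1{64}$.
\end{lemma}
\begin{proof}
Let $\phi(x)\leq9N^3$ be the distance by which $x$ moves in the second step. It vanishes unless $x$ is a tip. Put $f_{xy}=d^1_{xy}-d^0_{xy}-\phi(x)-\phi(y)$, so that $|f_{xy}|\leq2\phi(x)+2\phi(y)$. A tip moves away from all other leaves of its arm, so $f_{xy}=0$ if $x$ and $y$ lie in the same arm. Since $\pi^T(\{s_j\},\X\setminus X_j)=2^{-m_j}$, we get from \eqref{eq:near}
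\[ |\ell_{T'}(f)|\leq2\sum_j\phi(s_j)\,\pi^{T'}(\{s_j\},\X\setminus X_j)\leq18N^42^{r-2N}. \]
The pendant term given by $\phi$ contributes a constant.

The third step adds $L\,c_{T'}(A)+L\,c_{T'}(B)$ to the length. By \eqref{eq:cut} this equals a constant, minus $\sum_j\beta_j(T')$, minus $2L$ times the weight of the pairs of tips with a common target. There are at most $N^2/2$ such pairs, each of weight at most $2^{r-4N}$. So they contribute at most $N^22^{-N}$ in absolute value. As $2^r\leq N$ and $N\geq1024$, the two errors sum to less than $\frac1{64}$.
\end{proof}

Let $F_j$ be the union of the blocks which lie beyond $X_j$ in the direction of $o_j$ in the first step. Then
\begin{align*}
\ell_{T'}(d^0)&=H\sum_{i=0}^Nc_{T'}(C_i)+\sum_{j=1}^NE_j(T'),\\
E_j(T')&=4r\,c_{T'}(Y_{j,1}\cup F_j)+\sum_{k=1}^{m_j}c_{T'}(Y_{j,k}\cup F_j).
\end{align*}
In $T$ we have $\pi^T(Y_{j,k},F_j)=2^{-k-1}$, and so $c_T(Y_{j,k}\cup F_j)=2-2^{-k}$. By Lemma \ref{le:cut}, none of these cuts can drop by more than $1$ when we pass to $T'$.

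\begin{lemma}\label{le:arm}
Suppose that all $C_i$ are clades of $T'$.
\begin{enumerate}
\item[(i)] For every $j$ we have $E_j(T')\geq E_j(T)-5r$.
\item[(ii)] If all tails of $X_j$ are clades of $T'$, then $E_j(T')=E_j(T)$.
\item[(iii)] If $X_j$ is a clade of $T'$ but one of its tails is not, then $E_j(T')\geq E_j(T)+\frac18$.
\end{enumerate}
\end{lemma}
\begin{proof}
We drop the index $j$. Clades and cuts refer to $T'$. Note that $F$ is a clade.

(i) The cut for $k=1$ drops by at most $\frac12$, so the term with factor $4r$ drops by at most $2r$. In the sum, the tails which are not clades account for a drop of at most $r$. If $Y_k$ is a clade, then $c(Y_k\cup F)\geq2-2^{r-k}$ by \eqref{eq:cut} and \eqref{eq:near}. These tails account for at most $\sum_{k\geq1}\min\{1,2^{r-k}\}=r+1$. The total is at most $4r+1\leq5r$.

For (ii) and (iii), let $\mu$ be the measure of the clade $X=Y_0$ in $T'$. The sets $X$, $F$ and $\X\setminus(X\cup F)$ are clades, so they meet at one vertex. Thus $\pi^{T'}(Y_k,F)=\frac12\mu(Y_k)$, and
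\[ c(Y_k\cup F)=1+\Gamma_k,\qquad\text{where }\ \Gamma_k=c(Y_k)-\mu(Y_k). \]
If all tails are clades, then $\Gamma_k=1-2^{-k}$ as in $T$. This proves (ii). In that case $\sum_{k=1}^m\Gamma_k=m-1+2^{-m}$.

(iii) Let $\kappa$ be the number of tails which are not clades, so $1\leq\kappa\leq r$. We call these tails \emph{broken}. The other tails among $Y_1,\ldots,Y_m$ are strictly nested proper subclades of $X$. So the $i$-th largest of them has measure at most $2^{-i}$, and their $\Gamma_k$ sum to at least $m-\kappa-1+2^{-m}$. Hence
\begin{equation}\label{eq:broken}
E(T')-E(T)\geq4r\Big(\Gamma_1-\frac12\Big)+\sum_{Y_k\text{ broken}}(\Gamma_k-1).
\end{equation}
Let $Y_l$ be the largest broken tail. Then $Y_{l-1}$ is a clade, and $x_{l-1}$ is not a child of its root. So $\tau=\mu_{Y_{l-1}}(x_{l-1})\leq\frac14$. The complement of $Y_l$ is the union of the clades $\X\setminus Y_{l-1}$ and $\{x_{l-1}\}$. By \eqref{eq:cut} we get $c(Y_l)=2-2\tau$, and thus
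\[ \Gamma_l=(1-\tau)\big(2-\mu(Y_{l-1})\big)\geq\tfrac34\big(2-\mu(Y_{l-1})\big). \]
If $l\geq2$, then $Y_1,\ldots,Y_m$ all have measure at most $\frac12$. So $\Gamma_1\geq\frac12$ and $\Gamma_l\geq\frac98$, and every broken tail has $\Gamma_k\geq1$ by Lemma \ref{le:cut}. The right side of \eqref{eq:broken} is then at least $\frac18$. If $l=1$, then $\Gamma_1\geq\frac34$, and every broken tail has $\Gamma_k\geq\frac12$. The right side of \eqref{eq:broken} is then at least $r-\kappa/2\geq\frac12$.
\end{proof}

\begin{proposition}\label{pro:margin}
Every tree $T'\neq T$ within $r$ NNI moves of $T$ satisfies $\ell_{T'}(d)-\ell_T(d)\geq\frac1{32}$.
\end{proposition}
\begin{proof}
By Lemma \ref{le:error} it suffices to show $\Phi(T')-\Phi(T)\geq\frac1{16}$. If some $C_i$ is not a clade of $T'$, then Lemma \ref{le:cut} gives
\[ \Phi(T')-\Phi(T)\geq\frac H2-3N^2-\frac N{16}\geq1. \]

So let all $C_i$ be clades of $T'$. The edges which cut them off lie in order on the path from $a$ to $b$. Let $n_i\geq1$ be the number of vertices on this path between the edges of $C_{i-1}$ and $C_i$. Then $n_i=1$ exactly when $X_i$ is a clade. Let $J$ be the set of all $j$ for which some tail of $X_j$, possibly $X_j$ itself, is not a clade. We have $1\leq|J|\leq r$. For $j\notin J$, the term $E_j$ is unchanged, and the path from $s_j$ to $o_j$ gains exactly $\sum_{i:X_i\subseteq F_j}(n_i-1)\geq0$ vertices.

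If all $n_i$ equal $1$, then only the terms with $j\in J$ change. Lemma \ref{le:arm}(iii) gives
\[ \Phi(T')-\Phi(T)\geq|J|\Big(\frac18-\frac1{16}\Big)\geq\frac1{16}. \]

Finally let $n_i\geq2$ for some $i$. We have $X_i\subseteq F_j$ for all $N/2$ indices $j$ in the half of $\{1,\ldots,N\}$ which does not contain $i$. So $\beta_j(T')\leq\beta/2$ for at least $N/2-r$ indices $j\notin J$, and $\beta_j(T')\leq\beta$ for all $j\notin J$. With Lemma \ref{le:arm}(i) and $N\beta/4=8r^2$ we obtain
\[ \Phi(T')-\Phi(T)\geq\Big(\frac N2-r\Big)\frac\beta2-r\Big(5r+\frac1{16}\Big)=3r^2-\frac{r\beta}2-\frac r{16}\geq1.\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:nni}]
By Lemma \ref{le:move} and the triangle inequality, $\norm{\pi^{T'}-\pi^T}_1\leq r$ for every $T'$ within $r$ NNI moves of $T$. By Proposition \ref{pro:margin} and Theorem \ref{th:cert}(i), the tree $T$ is strictly shorter than all such $T'\neq T$ on every input $\delta$ with $\norm{\delta-d}_\infty<\frac1{32r}$. This remains true after adding a pendant term to $\delta$.

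Move the leaves of $A$ and $B$ further outwards by distinct amounts less than $\frac1{128r}$. All leaves now have distinct positions $z_x$, and all distances have changed by less than $\frac1{64r}$. For a positive function $\psi$ put
\[ d^*_{xy}=|z_x-z_y|+\psi(x)+\psi(y). \]
This is a tree metric of the caterpillar tree $T^*$ whose leaves are ordered by position, and (ii) follows. If $z_\circ$ is a point in an interior gap and $\psi(x)=\Lambda-|z_x-z_\circ|$ with $\Lambda$ large, then all leaves have distance $\Lambda$ from $z_\circ$. So $d^*$ is then an ultrametric.

For (i), note that every interior edge of $T^*$ cuts the line at one point. A set $C_i$ with $1\leq i<N$ contains $a\in A$ and $s_1\in B$, and its complement contains $s_N\in A$ and $b\in B$. A tail with at least two leaves contains a leaf located between $a$ and $b$, but contains neither of them. So neither kind of set arises from cutting the line at one point.
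\end{proof}

The theorem also covers SPR searches which move a subtree across at most $r$ vertices. By the bound on $n$, a range of $(\frac12-\varepsilon)\log_2n$ is insufficient for infinitely many $n$, for every $\varepsilon>0$. Like the conjecture, the theorem concerns arbitrary starting trees. It does not affect the guarantees for the greedy starting tree in \cite{Shi2006,BorMih2013}.

\paragraph{Outlook}
With unrestricted SPR moves, local search is as robust in the worst case as any reconstruction method can be. With moves of bounded range it can fail on exact data. We do not know whether a range of $O(\log n)$ always suffices. Our instances are large and have very unequal edge lengths, and we have not optimized them. It remains open how few leaves a counterexample can have, and whether BNNI is consistent when all interior edges have the same length.

\small
\begin{thebibliography}{10}

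\bibitem{Att1999}
K.~Atteson.
\newblock The performance of neighbor-joining methods of phylogenetic reconstruction.
\newblock {\em Algorithmica}, 25:251--278, 1999.

\bibitem{BorEtAl2009}
M.~Bordewich, O.~Gascuel, K.~T. Huber, and V.~Moulton.
\newblock Consistency of topological moves based on the balanced minimum evolution principle of phylogenetic inference.
\newblock {\em IEEE/ACM Transactions on Computational Biology and Bioinformatics}, 6:110--117, 2009.

\bibitem{BorMih2013}
M.~Bordewich and R.~Mihaescu.
\newblock Accuracy guarantees for phylogeny reconstruction algorithms based on balanced minimum evolution.
\newblock {\em IEEE/ACM Transactions on Computational Biology and Bioinformatics}, 10:576--583, 2013.

\bibitem{DesGas2002}
R.~Desper and O.~Gascuel.
\newblock Fast and accurate phylogeny reconstruction algorithms based on the minimum-evolution principle.
\newblock {\em Journal of Computational Biology}, 9:687--705, 2002.

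\bibitem{DesGas2004}
R.~Desper and O.~Gascuel.
\newblock Theoretical foundation of the balanced minimum evolution method of phylogenetic inference and its relationship to weighted least-squares tree fitting.
\newblock {\em Molecular Biology and Evolution}, 21:587--598, 2004.

\bibitem{HeiAnd2017}
M.~Hein and M.~Andriushchenko.
\newblock Formal guarantees on the robustness of a classifier against adversarial manipulation.
\newblock In {\em NIPS}, 2017.

\bibitem{LefEtAl2015}
V.~Lefort, R.~Desper, and O.~Gascuel.
\newblock FastME 2.0: a comprehensive, accurate, and fast distance-based phylogeny inference program.
\newblock {\em Molecular Biology and Evolution}, 32:2798--2800, 2015.

\bibitem{ParEtAl2010}
F.~Pardi, S.~Guillemot, and O.~Gascuel.
\newblock Robustness of phylogenetic inference based on minimum evolution.
\newblock {\em Bulletin of Mathematical Biology}, 72:1820--1839, 2010.

\bibitem{Pau2000}
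Y.~Pauplin.
\newblock Direct calculation of a tree length using a distance matrix.
\newblock {\em Journal of Molecular Evolution}, 51:41--47, 2000.

\bibitem{Shi2006}
T.~Shigezumi.
\newblock Robustness of greedy type minimum evolution algorithms.
\newblock In {\em International Conference on Computational Science}, 2006.

\end{thebibliography}
\end{document}
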